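\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Acknowledgements Can Replace Topology Information for Minimizing Age of Information in Static Poisson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a transmitter must know in order to minimize the age of information (AoI) in a large random access network. The model is a static Poisson bipolar network with Rayleigh fading, thermal noise, constant power, and Bernoulli arrivals. Transmitters share a clock, know the system parameters, and may repeat their latest packet. No mean-field approximation is used. We prove that, at every density and arrival rate, protocols whose only information about the network is each link's own ACK/NACK bits have the same optimal average AoI as protocols that also know the entire topology. Under saturated traffic they also match the optimal peak AoI of a centralized scheduler. As the density $\lambda$ grows at a fixed arrival rate, the optimal centralized average AoI is asymptotic to $\lambda/(2\tau^*)$, where $\tau^*$ is the largest throughput per unit area of any arrangement of links. The decentralized optimum is asymptotically $\gamma$ times larger, with $1<\gamma\le\min\{2,e^{\theta/(1+\theta)}\}$ for decoding threshold $\theta$. It can be approached with a number of training transmissions per link that does not grow with $\lambda$. In dense saturated networks, the gain over slotted ALOHA with any topology-dependent access probabilities is unbounded as $\theta\to0$.
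\end{abstract}

\begin{IEEEkeywords}
Poisson bipolar network, age of information, ACK/NACK feedback, decentralized control, stochastic geometry.
\end{IEEEkeywords}

\section{Introduction}
The age of information (AoI) at a receiver is the time since the newest packet it holds was generated \cite{KYG}. When many links share a spectrum, a small AoI requires nearby transmitters to take turns. A central scheduler can arrange this, but most large sensor deployments have none. The basic design question is then how fresh the information can be kept, and what each transmitter has to know to keep it so.

On a single collision channel, the question has been studied in depth, both without feedback \cite{Zhu} and with age-dependent access \cite{Chen,YU}. Feedback can even drive a finite population into a collision-free periodic schedule \cite{Fang,SATA,AFRA}, so that decentralization costs essentially nothing in the long run. A spatial network under the signal-to-interference-plus-noise ratio (SINR) model is different. It has infinitely many links, its good schedules depend on the geometry, and fading causes failures under every schedule.

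For Poisson networks, one line of work tunes a protocol common to all links, such as slotted ALOHA \cite{Sun} or its age-threshold version \cite{Zhao}. Another supplies each transmitter with topology information. Following \cite{BBS,YAQP0}, Yang, Arafa, Quek, and Poor \cite{YAQP} let a transmitter observe the nodes in a window around it and choose its access probability accordingly. They analyze the scheme by a mean-field approximation, with last-come first-serve with replacement (LCFS-R) buffers. Their transmitters also receive ACK/NACK bits, which serve to clear the buffer. These works optimize within particular families of protocols. They leave open the optimum over all decentralized protocols, its distance from the centralized optimum, and the size of the window needed to reach it.

\subsection{Approach and Summary of Results}
We keep the static network of \cite{YAQP}, allow a transmitter to repeat a delivered packet, and optimize over all protocols with a given kind of information. An \emph{ACK-only} protocol has no positions, no carrier sensing, and no control channel. Our results are as follows.
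\begin{itemize}
\item No observation window is needed. At every density and arrival rate, ACK-only protocols have the same optimal average AoI as protocols that also see the whole topology. With saturated traffic, their optimal peak AoI equals that of a centralized scheduler (Theorem~\ref{thm:main}).
\item In the dense limit at a fixed arrival rate, ACK-only protocols are within the factor $\min\{2,e^{\theta/(1+\theta)}\}$ of the centralized average AoI. For any fixed accuracy, they approach their optimum after a bounded number of training transmissions per link (Theorem~\ref{thm:dense}).
\item In the same limit, and in the presence of thermal noise, a gap always remains. No decentralized protocol reaches the centralized average AoI, even if it knows the topology and signals through interference (Theorem~\ref{thm:gap}).
\item In dense saturated networks with $\theta\le1$ and path loss exponent $\alpha$, the gain over locally adaptive slotted ALOHA is at least of order $\theta^{2/\alpha-1}$, whatever its window (Corollary~\ref{cor:gain}).
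\end{itemize}

Several tools are borrowed. Sending bits by deliberate collisions is known from multiplayer bandits \cite{BP}. Cutting a planar problem into finite pieces is a standard device of approximation algorithms \cite{HM}. Bounding age by throughput follows \cite{Kadota}, and regular transmitter patterns were compared with ALOHA in \cite{MJ}. The proof of Theorem~\ref{thm:gap} uses an argument that we have not seen elsewhere. It shows that regular deliveries force many transmissions to depend on an outcome known to one link only, and that a throughput-optimal arrangement cannot tolerate such transmissions.

Section II gives the model. Section III treats arbitrary densities, Section IV treats dense networks, and Section V concludes. The longer proofs are in the Appendix.

\begin{table}[h]
\caption{Notation Summary}
\centering
\begin{tabular}{cl}
\hline
Notation & Definition\\
\hline
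$\Phi$; $\lambda$; $r$ & Set of links; its density; link length\\
$\alpha$; $\theta$; $\rho$; $\xi$ & Path loss exponent; decoding threshold; signal-to-noise ratio; arrival rate\\
$s$; $w_{ji}$ & Success probability without interference; probability that $j$ disrupts $i$\\
$\mu_i(\cS)$ & Success probability of link $i$ when the set $\cS$ transmits\\
$\tau(L)$; $\tau^*$ & Largest throughput in a square of side $L$; largest throughput per unit area\\
$\bar\Delta_{\mathsf X}$; $\hat\Delta_{\mathsf X}$ & Optimal average AoI and peak AoI in the protocol class $\mathsf X$\\
\hline
\end{tabular}
\end{table}

\section{System Model}

\subsection{Spatial Configuration and Physical Layer Parameters}
The transmitters $X_i$ form a Poisson point process of density $\lambda$ in the plane. Receiver $y_i$ lies at distance $r$ from $X_i$ in an independent uniform direction. The resulting set of links $\Phi$ does not change over time. All transmitters use the same power, the path loss exponent is $\alpha>2$, and the ratio $\rho$ of transmit power to noise power is finite. The fading is Rayleigh and independent over slots and over transmitter--receiver pairs. No protocol knows it in advance. A transmission succeeds when its SINR exceeds $\theta>0$.

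\subsection{Temporal Configuration and Transmission Protocol}
All links count slots $t=1,2,\dots$ on a common clock. At the start of a slot, each transmitter receives a new packet with probability $\xi\in(0,1]$, which replaces the stored one. The case $\xi=1$ is called saturated. A link that transmits sends its newest packet and learns from an error-free ACK or NACK whether it succeeded. A silent link learns nothing.

Unlike \cite{YAQP}, we allow a link to transmit when its newest packet has already been delivered. This causes interference and does not reduce the age. For $\xi=1$ the two models coincide.

\begin{definition}
In every protocol, the decision of a link to transmit may depend on the system parameters, the slot number, its private coins, and its own arrivals so far. The protocol is
\begin{itemize}
\item \emph{blind} (class $\mathsf B$) if the decision depends on nothing else;
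\item \emph{ACK-only} (class $\mathsf A$) if it may also depend on the link's own past ACK/NACK bits;
\item \emph{topology-aware} (class $\mathsf G$) if it may further depend on all of $\Phi$ and on common randomness drawn in advance;
\item \emph{centralized} (class $\mathsf C$) if it may further depend on the arrivals, coins, and past outcomes of all links.
\end{itemize}
In classes $\mathsf B$ and $\mathsf A$, all links run the same rule. In classes $\mathsf G$ and $\mathsf C$, we require the links marked with their histories to form a stationary point process.
\end{definition}

The steady-state policy of \cite{YAQP} uses node positions and buffer occupancy probabilities given $\Phi$. It therefore belongs to $\mathsf G$ for every observation window.

\subsection{Age of Information}
Let $G_i(t)$ be the generation slot of the newest packet of link $i$ in slot $t$, with a delivered packet from slot $0$ as the initial state. Then $\Delta_i(1)=1$, and $\Delta_i(t+1)$ equals $t-G_i(t)+1$ if $i$ succeeds in slot $t$ and $\Delta_i(t)+1$ otherwise. Let $\E^0$ denote Palm expectation, with link $0$ the typical link. As in \cite{YAQP}, the network average and peak AoI are
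\begin{equation}
\bar\Delta=\E^0\Big[\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_0(t)\Big],\qquad
\hat\Delta=\E^0\Big[\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\Delta_0(t_k)\Big],
\end{equation}
where $t_k$ is the slot of the $k$-th delivery. We use $\hat\Delta$ only for $\xi=1$. In that case $\hat\Delta=\E^0[1/x_0]$, where $x_0$ is the lower limit of the fraction of slots in which link $0$ succeeds. The infima over a class $\mathsf X$ are written $\bar\Delta_{\mathsf X}$ and $\hat\Delta_{\mathsf X}$.

\section{Analysis}
We first bound the throughput of an arbitrary protocol. We then show what links can learn from their acknowledgements, and deduce the main result.

\subsection{Preliminaries}
\subsubsection{Transmission success probability}
When the set $\cS$ transmits, its members succeed independently, with the usual Rayleigh probabilities \cite{BB}
\begin{equation}\label{eq:mu}
\mu_i(\cS)=s\prod_{j\in\cS\setminus\{i\}}(1-w_{ji}),\qquad
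w_{ji}=w(\|X_j-y_i\|),
\end{equation}
where $s=e^{-\theta r^\alpha/\rho}\in(0,1)$ and $w(d)=1/(1+d^\alpha/(\theta r^\alpha))$. We may therefore generate the outcomes from independent Bernoulli variables $K_{ji}(t)$ and $N_i(t)$ with means $w_{ji}$ and $s$. Link $j\ne i$ \emph{hits} $i$ in slot $t$ if $j$ transmits and $K_{ji}(t)=1$. A transmission attempt is \emph{clear} if no link hits it. It succeeds if it is clear and its \emph{noise bit} $N_i(t)$ equals one.

\subsubsection{Spatial throughput}
Let $\tau(L)$ be the supremum of $\sum_{i\in\cS}\mu_i(\cS)$ over all finite sets $\cS$ of links of length $r$ with transmitters in $[0,L)^2$. Define
\begin{equation}
\tau^*=\inf_{L>0}\tau(L)/L^2 .
\end{equation}
This constant does not depend on $\lambda$ or $\xi$. A \emph{cell} is a square of the grid of side $r$. Links whose transmitters share a cell satisfy $w_{ji}\ge w_0:=w(3r)$.

\begin{lemma}\label{lem:cap}
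We have $0<\tau^*<\infty$ and $\tau(L)/L^2\to\tau^*$ as $L\to\infty$. Every stationary random set of transmitting links has at most $\tau^*$ expected successes per unit area. Moreover, $\bar\Delta_{\mathsf C}\ge\lambda/(2\tau^*)$, and $\hat\Delta_{\mathsf C}\ge\lambda/\tau^*$ when $\xi=1$.
\end{lemma}
\begin{IEEEproof}
A cell with $n$ transmitters contributes at most $n(1-w_0)^{n-1}$, so $\tau(L)$ is finite. Deleting interferers only helps, so $\tau(L)\le\lceil L/L'\rceil^2\tau(L')$, which gives the limit. A lattice of links shows that it is positive. A stationary set has at most $\tau(L)$ expected successes in $[0,L)^2$ for every $L$, which proves the second claim.

Put $D=\lambda/\tau^*$. The typical link thus succeeds in any slot with probability at most $1/D$. If it has $n$ successes in $T$ slots, then $\sum_{t\le T}\min\{\Delta_0(t),D\}\ge DT-(n+1)D^2/2$. Taking expectations and using the reverse Fatou lemma gives $\bar\Delta\ge D/2$. Fatou's lemma gives $\E^0x_0\le1/D$, so $\hat\Delta\ge D$ by Jensen's inequality.
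\end{IEEEproof}

\subsection{Learning from Acknowledgements}
A transmitting link lowers the success frequency of its neighbors. This effect allows anonymous links to measure their coupling and to exchange the measurements.

\begin{lemma}\label{lem:train}
Fix $\lambda,R,\delta>0$. There are a stationary partition of the links into finite clusters, determined by $\Phi$ and private coins, and an ACK-only training phase of finite deterministic length, such that the following hold with Palm probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] The cluster $C_0$ of the typical link contains every $j$ with $\|X_j-X_0\|\le R$.
\item[(ii)] The members of $C_0$ have distinct labels. They all hold the list of these labels and one and the same matrix $\hat W=(\hat w_{ji})$, with $\sum_{i\ne j\in C_0}|\hat w_{ji}-w_{ji}|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:train}.
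\end{IEEEproof}

\subsection{Average and Peak AoI}
After training, the members of a cluster can each solve the same finite control problem and play their own part of its solution. This loses arbitrarily little.

\begin{theorem}\label{thm:main}
For every density $\lambda>0$:
\begin{enumerate}
\item[(a)] $\bar\Delta_{\mathsf A}=\bar\Delta_{\mathsf G}<\infty$ for every $\xi\in(0,1]$;
\item[(b)] $\hat\Delta_{\mathsf A}=\hat\Delta_{\mathsf C}<\infty$ for $\xi=1$.
\end{enumerate}
Both infima are approached by protocols that consist of a finite training phase followed by a periodically repeated rule.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Giving ACK-only transmitters an observation window produces a class between $\mathsf A$ and $\mathsf G$. Hence the optimal long-run average AoI is the same for all windows, from the empty set to the whole plane.
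\end{remark}

\section{ACK-Only Access for AoI Minimization in Dense Networks}
Theorem~\ref{thm:main} does not say how large the optimum is, or whether training remains affordable when each link has very many neighbors. We now let $\lambda\to\infty$ with $r,\alpha,\theta,\rho,\xi$ fixed.

\subsection{Optimal Age and Training Cost}
\begin{theorem}\label{thm:dense}
There is a constant $\gamma$, independent of $\xi$, such that
\begin{equation}
\lim_{\lambda\to\infty}\frac{\bar\Delta_{\mathsf C}}{\lambda}=\frac1{2\tau^*},\qquad
\lim_{\lambda\to\infty}\frac{\bar\Delta_{\mathsf A}}{\lambda}=\frac{\gamma}{2\tau^*},\qquad
1\le\gamma\le\min\big\{2,\,e^{\theta/(1+\theta)}\big\}.
\end{equation}
For $\xi=1$, also $\hat\Delta_{\mathsf A}/\lambda\to1/\tau^*$.

Furthermore, for each $\varepsilon>0$ there is a constant $\kappa$ with the following property. For all large $\lambda$, some ACK-only protocol of the form in Theorem~\ref{thm:main} has $\bar\Delta\le(1+\varepsilon)\bar\Delta_{\mathsf A}$, and its training takes at most $\kappa\lambda$ slots and at most $\kappa$ transmissions per link. The same statement holds for the peak AoI when $\xi=1$.
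\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dense}.
\end{IEEEproof}

\begin{remark}
The training time is a fixed multiple of the optimal age itself. For $\theta=0$~dB, the value used in \cite{YAQP}, the theorem gives $\gamma<1.65$. For $\theta=-10$~dB it gives $\gamma<1.10$.
\end{remark}

\subsection{The Cost of Decentralization}
A centralized scheduler makes deliveries regular by letting a link retransmit until it succeeds and then passing its turn to a similar link. Decentralized links cannot imitate this for free.

\begin{theorem}\label{thm:gap}
For all $r,\theta>0$, $\alpha>2$, and finite $\rho$, we have $\gamma>1$. Equivalently, $\lim_{\lambda\to\infty}\bar\Delta_{\mathsf G}/\bar\Delta_{\mathsf C}>1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\subsection{Comparison with Locally Adaptive Slotted ALOHA}
For $\xi=1$, let $\bar\Delta_{\mathsf L}$ be the optimal average AoI when each link $i$ transmits independently in every slot with a probability $p_i$, which may be any translation-covariant function of $\Phi$. This is the family considered in \cite{BBS,YAQP0,YAQP}, with an unlimited window.

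\begin{corollary}\label{cor:gain}
There is $c_\alpha>0$, depending only on $\alpha$, such that for $\xi=1$ and $\theta\le1$,
\begin{equation}
\liminf_{\lambda\to\infty}\frac{\min\{\bar\Delta_{\mathsf B},\bar\Delta_{\mathsf L}\}}{\bar\Delta_{\mathsf A}}\ \ge\ c_\alpha\,\theta^{2/\alpha-1}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $a=\int_{\mathbb R^2}w(\|x\|)dx=\pi r^2\theta^{2/\alpha}\Gamma(1+\frac2\alpha)\Gamma(1-\frac2\alpha)$. Under a blind protocol, the transmitters in a slot form an independent thinning of $\Phi$ with some probability $p$. The typical link succeeds with probability $spe^{-\lambda ap}\le s/(e\lambda a)$. As in Lemma~\ref{lem:cap}, this gives $\bar\Delta_{\mathsf B}\ge e\lambda a/(2s)$.

For slotted ALOHA, link $0$ has average age $1/(sp_0\prod_{j\ne0}(1-p_jw_{j0}))$. Put $S=\sum_{j\ne0}w_{0j}$. Jensen's inequality and mass transport, used as in \cite{BBS}, give $\log(s\bar\Delta)\ge\E^0[p_0S-\log p_0]$. The integrand is at least $\max\{0,1+\log S\}$, and $S$ has mean $\lambda a$ and variance at most $\lambda a$. Chebyshev's inequality yields $\bar\Delta_{\mathsf L}\ge(1-o(1))e\lambda a/s$.

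Now place $\lceil1/\theta\rceil$ transmitters arbitrarily close to each point of $3r\mathbb Z^2$. By \eqref{eq:mu}, each succeeds with probability at least $s$ times a constant depending only on $\alpha$. Thus $\tau^*\ge c'_\alpha s/(\theta r^2)$. Since $\bar\Delta_{\mathsf A}\le(1+o(1))\lambda/\tau^*$, the claim follows.
\end{IEEEproof}

\section{Conclusion}
In a static Poisson network, three kinds of information have very different value for the average AoI. A link's own acknowledgements can be worth an arbitrarily large factor. Once they are available, the topology is worth nothing in the long run. The real-time state of the other links is worth a factor $\gamma\in(1,2]$ in the dense limit.

These are fundamental limits rather than ready designs. The constant $\kappa$ is large, the cluster policies are found by exhaustive search, and the training relies on a common clock and a fixed topology. The exact value of $\gamma$ and the effect of slow mobility remain open.

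\appendices
\section{Proof of Lemma~\ref{lem:train}}\label{app:train}
\emph{The partition.} Each link becomes a leader with probability $p_{\mathrm L}$. A leader heads its own cluster. Any other link $i$ joins the leader whose transmitter is nearest to $y_i$, provided that this distance is below $d_0$. Otherwise it heads a singleton. As $p_{\mathrm L}\to0$, both the distance from $X_0$ to the nearest leader and the difference between the two smallest such distances tend to infinity in probability. Hence (i) holds with probability at least $1-\delta/2$ if $p_{\mathrm L}$ is small and then $d_0$ is large. Fix these two values. The clusters have bounded diameter, so they are finite.

\emph{Probes.} Each link draws a uniform label from $\{1,\dots,Q\}$. Suppose that each link also holds a bit. For distinct labels $c,c'$, the probe $(c,c')$ lasts $m'$ slots. Throughout it, the links labeled $c$ transmit, as do the links labeled $c'$ whose bit is one. All others are silent. A link labeled $c$ then takes the \emph{reading} $1-(\text{its success frequency})/s$, rounded to the nearest multiple of $\eta/2$ in $[0,1]$. Here $1/\eta$ is a large integer. A \emph{round} runs one probe for each ordered pair of distinct labels.

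\emph{Training.} There are three stages.
\begin{enumerate}
\item One round is run with all bits equal to one. Link $i$ stores its readings $\hat w_i(c')$ and calls $c'$ \emph{audible} if $\hat w_i(c')\ge4\eta$. In later rounds, it decodes the bit of an audible label as one exactly when the reading exceeds $3\eta/2$.
\item One round announces who is a leader. A non-leader selects the audible leader with the largest $\hat w_i$, provided that this value exceeds $w(d_0)$. Every other link selects itself.
\item Further rounds announce, bit by bit, each link's selected label and its vector $\hat w_i(\cdot)$. Each link lists itself and the audible labels that made the same selection. It forms $\hat W$ from the vectors of the listed links.
\end{enumerate}
The number of probes depends only on $Q$ and $\eta$.

\emph{Correctness.} Take $\eta$ so small that $w_{ji}\ge5\eta$ inside every cluster. Let $B_0$ be a deterministic ball around $X_0$ containing $C_0$ and all links $j$ with $w_{ji}\ge3\eta$ for some $i\in C_0$. Choose a larger ball $B_1$, then $Q$, and then $m'$, so that the following hold with probability at least $1-\delta/4$:
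\begin{itemize}
\item $\sum_{j\notin B_1}w_{ji}\le\eta/4$ for every link $i$ in $B_0$;
\item the links in $B_1$ have distinct labels;
\item every success frequency measured in $B_0$ is within $s\eta/4$ of its conditional mean.
\end{itemize}
The first is possible because $\alpha>2$, and the third by Hoeffding's inequality. On this event, a reading of $i\in B_0$ is within $\eta$ of $w_{ji}$ if a link $j\in B_1$ carries the probed label and bit one. Otherwise it is at most $\eta$. An audible label therefore belongs to a link with $w_{ji}\ge3\eta$, and its bits are decoded correctly. All members of $C_0$ are audible to one another.

It remains to check the selections. For small $\eta$, a link in $B_0$ that selects the head of $C_0$ lies within a fixed distance of $X_0$, independent of $\eta$. So do the members of $C_0$. Almost surely there are finitely many links within this distance, and none has a tie between two leaders or with the cutoff $d_0$. With probability tending to one as $\eta\to0$, errors of size $\eta$ therefore change none of their selections, and also $|C_0|^2\eta\le\delta$. Choosing $\eta$ so that this probability is at least $1-\delta/4$ proves (ii). \hfill$\blacksquare$

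\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the mass transport identity $\E^0[f_0]=\E^0[|C_0|^{-1}\sum_{i\in C_0}f_i]$, valid for nonnegative stationary marks $f_i$.

After training, we insert one \emph{safety slot} per $m$ ordinary slots. In a safety slot, each link transmits with probability $1/2$. Given $\Phi$, link $0$ then delivers a packet generated in that slot with probability $\xi\mu/2$, where $\mu=s\prod_{j\ne0}(1-w_{j0}/2)$. The generating functional of the Poisson process gives $\E^0[\mu^{-2}]<\infty$. Whatever happens in the ordinary slots, it follows that
\begin{equation}\label{eq:safe}
\limsup_{t\to\infty}\E^0[\Delta_0(t)^2]\le b_m<\infty,
\end{equation}
where $b_m$ depends only on $m$ and the system parameters. The safety slots alone give finite average and peak AoI. As $\mathsf A\subset\mathsf G\subset\mathsf C$, only one inequality is needed in each part.

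\subsection*{Part (a)}
Fix a protocol $\Pi\in\mathsf G$ with finite average AoI $\bar\Delta^\Pi$, and fix $\varepsilon>0$ and integers $m,M$. Let
\[
J_i=\frac1T\sum_{t\le T}\min\{\Delta_i(t),M\},\qquad J_i^\Pi=\E[J_i\mid\Phi]\ \text{ under }\Pi .
\]
By the reverse Fatou lemma, $\E^0[J^\Pi_0]\le\bar\Delta^\Pi+\varepsilon$ for all large $T$. Fix such a multiple $T$ of $m$ with $M^2/T\le\varepsilon$.

\emph{A finite problem.} Consider a finite set $C$ of links with matrix $W=(w_{ji})$, operating in isolation for $T$ slots. A \emph{plan} assigns to each link a deterministic rule that maps its own arrivals and outcomes to its next action. There are finitely many plans. Let $V(W)$ be the least value of $\E\sum_{i\in C}J_i$ among them. If $\sum|\hat w_{ji}-w_{ji}|\le\delta$, the variables $K_{ji}(t)$ for $W$ and $\hat W$ can be coupled to agree with probability at least $1-T\delta$. A plan that is optimal for $\hat W$ therefore costs at most $V(W)+2|C|MT\delta$ under $W$.

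\emph{Locality.} The \emph{cone} of $i$ consists of $i$ and all links $j_n$ for which there is a chain
\[
K_{j_1i}(u_1)=K_{j_2j_1}(u_2)=\dots=K_{j_nj_{n-1}}(u_n)=1,\qquad T\ge u_1>\dots>u_n\ge1 .
\]
The cone does not depend on the protocol. It is almost surely finite, because $\sum_jw_{ji}<\infty$ for all $i$. If the links of $C$ follow a plan and the cone of $i$ lies in $C$, induction on the slot shows that $J_i$ does not depend on the behavior of links outside $C$.

Take the partition of Lemma~\ref{lem:train}. Let $\beta_i$ be the probability, given $\Phi$ and the partition, that the cone of $i$ leaves its cluster. By (i), $\E^0\beta_0\to0$ as $R\to\infty$ and $\delta\to0$. Once $\Phi$, the common randomness, and the private coins are fixed, $\Pi$ restricts to a plan on each cluster $C$. Averaging over this randomness gives
\begin{equation}\label{eq:V}
V(W)\le\sum_{i\in C}\big(J_i^\Pi+M\beta_i\big).
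\end{equation}

\emph{The protocol.} After training, each link computes the lexicographically first optimal plan for its matrix $\hat W$. The ordinary slots are grouped into blocks of length $T$. In each block, the link runs its part of the plan afresh, using only the arrivals and outcomes of those $T$ slots. Let $\tilde\Delta_i(t)$ and $\tilde J_i$ be the age and cost computed from a block as though the system had just started. On the event (ii), all members of the cluster use the same plan. Locality, \eqref{eq:V}, and mass transport give
\[
\E^0[\tilde J_0]\le\E^0[J_0^\Pi]+2M\E^0\beta_0+2MT\delta+M\delta\le\bar\Delta^\Pi+2\varepsilon
\]
for large $R$ and small $\delta$.

\emph{The true age.} Write $z_t=\min\{\tilde\Delta_0(t),M\}$. Consider an ordinary slot $t>M$ of a block. If $z_t<M$, the receiver holds a packet at least as fresh as the one counted by $\tilde\Delta_0(t)$. In every case, the true age truncated at $M$ is at most $z_t$ plus the number of safety slots that follow one of the preceding $z_t$ ordinary slots. Averaged over the $m$ possible offsets of the safety slots, this number is $z_t/m$. Also, slot $t$ is followed by a safety slot for one offset in $m$, and the truncated age there is at most $2z_t+1\le3z_t$. The law of $(z_t)$ does not depend on the offset. For the best offset, the mean truncated age is therefore at most $(1+4/m)\E^0[\tilde J_0]+2M^2/T$.

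Given $\Phi$ and the training, the blocks are independent and identically distributed, so the time average of the age converges almost surely. By \eqref{eq:safe} it also converges in mean, and removing the truncation costs at most $b_m/M$. Thus
\[
\bar\Delta\le(1+4/m)(\bar\Delta^\Pi+2\varepsilon)+2\varepsilon+b_m/M .
\]
Taking $m$ large, then $M$ large, and $\varepsilon$ small proves (a).

\subsection*{Part (b)}
Fix $\Pi\in\mathsf C$, and let $f(x)=\min\{M,1/x\}$, which is Lipschitz on $[0,1]$. Let $x_i(T)$ be the expected fraction of the first $T$ slots in which $i$ succeeds, given $\Phi$. Conditional versions of Jensen's inequality and Fatou's lemma give
\[
\hat\Delta^\Pi\ge\E^0\Big[\limsup_{T}1/x_0(T)\Big]\ge\limsup_T\E^0[f(x_0(T))].
\]
Fix $T$ with $\E^0[f(x_0(T))]\le\hat\Delta^\Pi+\varepsilon$.

For an isolated cluster $C$, a probability distribution on the subsets of $C$ determines success rates $x_i$. Let $V'(W)$ be the minimum of $\sum_{i\in C}f(x_i)$ over these distributions. The set of members that transmit under $\Pi$ in a uniformly chosen slot $t\le T$ provides one such distribution. Isolation only helps, so $V'(W)\le\sum_{i\in C}f(x_i(T))$.

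After training, each cluster repeats the first finite sequence of subsets whose empirical distribution is within $\delta$ of optimal for $\hat W$. On the event (ii), the success rates under $W$ and $\hat W$ differ by at most $\delta$. Links outside $C$ lower the rate of $i$ by at most $\min\{1,\sum_{j\notin C}w_{ji}\}$, whose Palm mean is small by (i). Mass transport shows that, for large $R$ and small $\delta$, the overall success rate $x_0$ satisfies
\[
\E^0[f(x_0)]\le(1+1/m)(\hat\Delta^\Pi+2\varepsilon).
\]
The safety slots ensure $1/x_0\le Y:=2(m+1)/\mu$. Hence $\E^0[1/x_0]\le\E^0[f(x_0)]+\E^0[Y^2]/M$, and we conclude as in (a). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
It suffices to treat $\xi=1$. Lowering $\xi$ cannot improve the optimum, since a saturated link can simulate the arrivals with private coins. Conversely, the protocols for average AoI below ignore the arrivals, and running them with $\xi<1$ adds at most $1/\xi$ to that quantity.

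\emph{Step 1: Existence of the limit and bounded training.} Fix a density $\lambda_0$ and a protocol from Theorem~\ref{thm:main} for that density, with average AoI $A_0$ and training length $\kappa_0$. Let $n=\lfloor\lambda/\lambda_0\rfloor$. Each link joins each of $n$ disjoint groups with probability $\lambda_0/\lambda$, and a leftover group with the remaining probability. The $n+1$ groups use the slots in rotation.

Each regular group is a Poisson network of density exactly $\lambda_0$. It runs the given protocol in its own slots and has average AoI at most $(n+1)A_0$. The leftover group transmits with probability $1/2$. Its average AoI is $O(n)$, and it holds a fraction at most $1/n$ of the links. The network average AoI is thus at most $\lambda A_0/\lambda_0+O(1)$.

It follows that $\bar\Delta_{\mathsf A}/\lambda$ converges to its infimum over all densities. This defines $\gamma$, and $\gamma\ge1$ by Lemma~\ref{lem:cap}. Training takes $(n+1)\kappa_0$ slots and at most $\kappa_0$ transmissions per link. Choosing $A_0/\lambda_0$ close to the infimum proves the claim about training. The same argument applies to the peak AoI.

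By Theorem~\ref{thm:main}, the remaining upper bounds for $\mathsf A$ may be proved with topology-aware protocols.

\emph{Step 2: A periodic pattern.} Fix $\varepsilon>0$. Choose $n_1$ with $n(1-w_0)^{n-1}\le\varepsilon r^2$ for all $n>n_1$. For a large multiple $L$ of $r$, take a configuration in $[0,L)^2$ with throughput at least $(\tau^*-\varepsilon)L^2$. Empty every cell with more than $n_1$ transmitters, and repeat the result periodically. Since each cell now holds at most $n_1$ transmitters and $\alpha>2$, interference between the copies costs $o(1)$ per unit area as $L\to\infty$.

Call the links of this pattern \emph{roles}. A link \emph{fits} a role if its transmitter position and its direction are both within $\delta$ of those of the role. Let $\bar w_{x'x}$ be the supremum of $w_{ji}$ over $j$ fitting $x'$ and $i$ fitting $x$. Put $\mu_x=s\prod_{x'\ne x}(1-\bar w_{x'x})$ and discard roles with $\mu_x=0$. For large $L$ and small $\delta$, the sum of the $\mu_x$ per unit area is some $\tau\ge\tau^*-4\varepsilon$. Also $\bar w:=\bar w_{xx}\le\theta/(1+\theta)+\varepsilon$. The weights $\mu_x$ take finitely many values.

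\emph{Step 3: Assigning links to roles.} Using common randomness, take $F$ independent copies of the pattern, each shifted uniformly over a period and rotated uniformly. The copies use the slots in rotation. Let $\lambda v$ be the mean number of links that fit a given role. For a fixed link, the total weight of the roles it fits is a sum of $F$ bounded independent variables of mean $v\tau$.

If this total is at most $(1+\varepsilon)Fv\tau$, the link adopts at most one role, choosing a role $x$ that it fits with probability $\mu_x/((1+\varepsilon)Fv\tau)$. Otherwise it adopts none. The number of members of $x$ is then Poisson with mean at most $\mu_x\lambda/((1+\varepsilon)F\tau)$. Dissolve the role if it has more than
\[
n_x=\lfloor\mu_x\lambda/(F\tau)\rfloor
\]
members. For large $F$ and then large $\lambda$, the typical link has a role with probability at least $1-2\varepsilon$.

To protect the other links, insert one safety slot per $m$ slots, now with access probability $1/\lambda$. The second moment of $1/\prod_j(1-w_{j0}/\lambda)$ is bounded for $\lambda\ge2$. By the Cauchy--Schwarz inequality, any fraction $\phi$ of the links contributes $O(m\lambda\sqrt\phi)$ to the average or peak AoI. The other ages grow by a factor $1+1/m$ plus $O(1)$. We take $\lambda\to\infty$, then $\varepsilon\to0$, and then $m\to\infty$. We may therefore ignore the safety slots and any fraction of links that vanishes with $\varepsilon$.

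\emph{Step 4: Round robin.} Let the members of role $x$ transmit one at a time, each once every $Fn_x$ slots. Every attempt succeeds with probability at least $\mu_x$. Both the average and the peak age are then at most $Fn_x/\mu_x\le\lambda/\tau$. This proves $\gamma\le2$ and, with Lemma~\ref{lem:cap}, $\hat\Delta_{\mathsf A}/\lambda\to1/\tau^*$.

\emph{Step 5: Bursts.} Fix a large constant $B$ and a number $h\in(0,1)$. Split each role $x$ into $n_{\mathrm b}=\lceil(1+\varepsilon)\lambda/(hF\tau B)\rceil$ batches of at most $h\mu_xB$ links. The batches take turns, each receiving a burst of $B$ consecutive slots of its copy. Bursts are aligned across the roles of a copy, and each starts afresh. If a link fails throughout its burst with probability $\phi$, its average age is at most
\begin{equation}\label{eq:burst}
FBn_{\mathrm b}\Big(\frac12+\frac{\phi}{1-\phi}\Big)+O(FB),\qquad FBn_{\mathrm b}\sim\frac{(1+\varepsilon)\lambda}{h\tau}.
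\end{equation}

A centralized scheduler takes $h=1-\varepsilon$ and serves the members of a batch in turn, each until it succeeds. Then $\phi\to0$ as $B\to\infty$. With Lemma~\ref{lem:cap}, this proves $\bar\Delta_{\mathsf C}/\lambda\to1/(2\tau^*)$.

Without a scheduler, take $h=e^{-\bar w}$ and write $\nu_x=h\mu_x$. In slot $u=0,1,\dots,\lfloor(1-\varepsilon)B\rfloor$ of a burst, each member that has not yet succeeded transmits with probability $q_x=1/(\nu_x(B-u))$. Let $U_x(u)$ be the number of these members, and put
\[
\ell_x=q_xU_x(u),\qquad Z_x(u)=U_x(u)-\nu_x(B-u).
\]
Below, $c$ denotes constants independent of $B$ and $\lambda$. We have $Z_x(0)\le0$, $\ell_x\le1/\varepsilon$, and $(\ell_x-1)^+\le cZ_x^+/B$. Given the past, an attempt in role $x$ succeeds with probability at least
\[
s\exp\Big(-\sum_{x'}\ell_{x'}\bar w_{x'x}\Big)-\frac cB\ \ge\ \nu_x-\frac cB\Big(1+\sum_{x'}\bar w_{x'x}Z_{x'}^+\Big).
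\]
The sums run over the roles of the same copy, including $x$, and we used $e^{-w}\ge1-w$. When $Z_x>0$ we have $\ell_x>1$, so the right side also bounds the expected number of successes in role $x$ from below.

The increment $d$ of $Z_x$ is $\nu_x$ minus that number of successes, and $\E d^2\le c$. Since $((Z_x+d)^+)^2\le(Z_x^++d)^2$, the quantity $\psi(u)=\sup_x\E[(Z_x^+(u))^2]$ satisfies
\[
\psi(u+1)\le(1+c/B)\psi(u)+c .
\]
Thus $\psi\le cB$ throughout the burst. On average, at most $\varepsilon\nu_xB+c\sqrt B\le2\varepsilon\nu_xB$ members of a batch remain unserved when $B$ is large. Summing over batches and roles, the mean of $\phi$ over the links is $O(\varepsilon)$. So $\phi\le\sqrt\varepsilon$ outside a fraction $O(\sqrt\varepsilon)$ of them, and \eqref{eq:burst} gives $\gamma\le e^{\theta/(1+\theta)}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
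Suppose that $\gamma=1$, and take $\xi=1$. For the protocols of Appendix~\ref{app:main}(a), time averages converge in mean. Hence for every $\varepsilon>0$ there are a density $\lambda$, an ACK-only protocol, and a horizon $T$ with
\begin{equation}\label{eq:near}
\E^0\sum_{t\le T}\Delta_0(t)\le(1+\varepsilon)\frac{DT}2,\qquad D=\frac\lambda{\tau^*},\qquad T\ge\frac D\varepsilon .
\end{equation}
The \emph{rate} of a family of events attached to links is their expected number per unit area in the first $T$ slots, divided by $T$. Fractions of cells or squares are likewise averaged over these slots and taken in expectation. All constants below are independent of $\varepsilon$, $\lambda$, $T$, and the protocol. We derive a contradiction for small $\varepsilon$.

\emph{Step 1: Deliveries are frequent and regular.} The $n$ successes of the typical link before slot $T$ cut $[0,T]$ into $n+1$ gaps $g$. We have $\sum g^2/2\le\sum_t\Delta_0(t)$, and $\E^0n\le T/D$ by Lemma~\ref{lem:cap}. By \eqref{eq:near},
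\[
0\le\E^0\sum(g-D)^2\le(\varepsilon-1)DT+D^2(\E^0n+1)\le2\varepsilon DT .
\]
Consequently, successes have rate at least $(1-2\varepsilon)\tau^*$. Gaps with $|g-D|\ge D/5$, which we call \emph{irregular}, have rate $O(\varepsilon)$.

\emph{Step 2: Flipping a noise bit.} Fix $\Phi$, the private coins, and all the variables $K$ and $N$. To \emph{flip} a clear attempt is to reverse its noise bit and rerun the protocol. Since $0<s<1$, reversing a specified noise bit changes the probability of any event by a factor at most $\Lambda=\max\{s/(1-s),(1-s)/s\}$.

The \emph{shadow} of a clear attempt of link $i$ is the sequence of actions that $i$ would take after this flip if all other links kept their original actions. A slot $u$ is \emph{exposed} for $i$ if at least one of the following holds:
\begin{itemize}
\item at most one link hits $i$;
\item some transmitting link $k\ne i$ with $K_{ik}(u)=1$ is hit by at most one link other than $i$.
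\end{itemize}
Being exposed does not depend on whether $i$ itself transmits.

\emph{Claim.} Take one or two clear attempts before slot $u$, belonging to different links. Suppose that each shadow agrees with its link in all slots before $u$ that are exposed for that link. If we flip these attempts, then through slot $u$ their links follow the shadows and all other links act as before. The set of clear attempts before $u$ is unchanged.

We prove this by induction on the slot. Suppose that a flipped link $i$ changes its action in a slot before $u$. That slot is not exposed for $i$. So $i$ was hit at least twice, and is still hit after the other flipped link changes. Likewise, each originally transmitting $k$ with $K_{ik}=1$ was hit by at least two links other than $i$, and is still hit. The hits on all remaining transmitters are unchanged. Thus no attempt becomes or ceases to be clear. Every unflipped link receives its original feedback, and every flipped link receives the feedback of its shadow. This proves the claim.

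Call a pair $(i,u)$ \emph{sensitive} if $i$ has a clear attempt before $u$, and $u$ is the first exposed slot in which $i$ differs from the shadow of the last such attempt. The pair is \emph{active} if $i$ transmits in slot $u$, and \emph{silent} otherwise. By the claim, flipping that attempt leaves $(i,u)$ sensitive, exchanges active and silent, and changes no other link's action in slot $u$.

\emph{Step 3: Sensitive pairs have positive rate.} Consider the first clear attempt in each gap. It succeeds with probability $s$, so the successful ones have rate at least $s(1-2\varepsilon)\tau^*$. Discard such an attempt $(i,t)$ if $t>T-D$, if it ends an irregular gap, or if $i$ has another clear attempt in $(t,t+D/2]$. Each kind has rate $O(\varepsilon)$. For the last kind, note that the next clear attempt succeeds with probability $s$ and then ends an irregular gap.

Take a remaining attempt $(i,t)$ whose shadow agrees with $i$ in every exposed slot of $(t,t+D/2]$. By the claim, flipping it produces a gap longer than $4D/5+D/2$. This gap is irregular, and $(i,t)$ can be recovered as its first clear attempt. Such attempts therefore have rate at most $\Lambda\cdot O(\varepsilon)$. Every other remaining attempt yields its own sensitive pair. By the last sentence of Step 2, active sensitive pairs have rate at least a constant $c_1>0$ for all small $\varepsilon$.

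\emph{Step 4: These pairs are spread out.} Call a transmitting link \emph{lightly hit} if at most two links hit it. If $(i,u)$ is active and sensitive, then $i$ is lightly hit or hits a lightly hit link. Each lightly hit link accounts for at most three pairs in this way. In a cell with $n$ transmitters, each is lightly hit with probability at most
\[
\pi_n=\Prob\big(\mathrm{Bin}(n-1,w_0)\le2\big).
\]
The number of lightly hit links in a cell thus has second moment at most $\sup_nn^2\pi_n<\infty$.

Tile the plane by squares of side $L\ge4r$, each a union of cells. For a square $z$, call a transmitter \emph{far} if its distance from $z$ exceeds $L$. Let $I_z$ be the sum of $w(\mathrm{dist}(X_j,z))$ over the far transmitters. For every link $k$ with $X_k\in z$, the sum of $w_{jk}$ over these transmitters lies between $I_z/c$ and $cI_z$, where $c$ depends only on $\alpha$. The throughput of $z$ is hence at most $\tau(L)e^{-I_z/c}$. By Step 1, the mean of $e^{-I_z/c}$ is at least $(1-2\varepsilon)\tau^*L^2/\tau(L)$. The mean of $\min\{1,cI_z\}$ therefore tends to zero as $L\to\infty$ and $\varepsilon\to0$.

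In a cell of $z$, the expected number of lightly hit links that are hit by a far transmitter is at most $n\pi_n\min\{1,cI_z\}$. We can thus fix $L$ so that, for small $\varepsilon$, the active sensitive pairs accounted for by a lightly hit link within distance $3L$ have rate at least $c_1/2$. Call these pairs \emph{near}. Their number in a cell and slot has bounded second moment. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:spread}
\text{any random fraction $\phi$ of the cells contains near pairs at rate }O(\sqrt\phi).
\end{equation}

Now tile the plane by much larger squares of side $L'$. Let $\cS$ be the set of transmitters in a slot. A square is \emph{live} if $\sum\mu_k(\cS)\ge1$, the sum being over its transmitters. The fraction $\phi$ of squares that are not live satisfies $(1-2\varepsilon)\tau^*L'^2\le1+(1-\phi)\tau(L')$. It therefore tends to zero as $L'\to\infty$ and $\varepsilon\to0$.

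The coefficients $w_{jk}$ are bounded below within a square, so a live square has at most $n_0=n_0(L')$ transmitters. Its best transmitter $k$ has $\mu_k(\cS)\ge1/n_0$. The cells within distance $r$ of the line through $X_k$ and $y_k$ make up a fraction $O(r/L')$ of the square. By \eqref{eq:spread}, we can fix $L'$ so that, for small $\varepsilon$, active sensitive pairs lying in a live square at distance at least $r$ from this line have rate at least $c_1/4$. Call these pairs \emph{good}.

\emph{Step 5: A good pair leaves room to improve the throughput.} Let a prime denote differentiation with respect to the angle of $y_k$ around $X_k$. Since $\alpha>2$, we have $|w_{jk}'|+|w_{jk}''|\le cw_{jk}$ for a constant $c$. Differentiating \eqref{eq:mu} twice bounds $|\mu_k''|$ by a constant times the probability that $k$ is hit once or twice. Hence $|\mu_k''|\le c_2$ for every configuration, and a suitable rotation of $y_k$ raises $\mu_k$ by at least $(\mu_k')^2/(2c_2)$.

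Moving a receiver affects no other link, so all receivers may be rotated at once. The new configuration still has throughput at most $\tau^*$ per unit area, by Lemma~\ref{lem:cap}. With Step 1, the sum of $(\mu_k')^2$ over transmitting links has mean $O(\varepsilon)$ per unit area and slot.

Let $(i,u)$ be good, and let $k$ be the best transmitter of its square. From \eqref{eq:mu},
\begin{equation}\label{eq:deriv}
\mu_k'(\cS)-(1-w_{ik})\,\mu_k'(\cS\setminus\{i\})=-w_{ik}'\,\mu_k(\cS\setminus\{i\}).
\end{equation}
The derivative of $\|X_i-y_k\|^2$ has magnitude $2r$ times the distance from $X_i$ to the line through $X_k$ and $y_k$, hence at least $2r^2$. Also $r\le\|X_i-y_k\|\le2L'$ and $\mu_k(\cS\setminus\{i\})\ge1/n_0$. The right side of \eqref{eq:deriv} therefore has magnitude at least $2c_3$ for a constant $c_3>0$, and
\begin{equation}\label{eq:alt}
|\mu_k'(\cS)|\ge c_3\qquad\text{or}\qquad|\mu_k'(\cS\setminus\{i\})|\ge c_3 .
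\end{equation}

Call a square \emph{tilted} in a slot if it has at most $n_0$ transmitters and one of them has $|\mu_k'|\ge c_3$. The tilted squares form a fraction $O(\varepsilon)$. Good pairs satisfying the first alternative in \eqref{eq:alt} thus have rate $O(\varepsilon)$. Under the second alternative, a flip turns the pair into a silent sensitive pair in a tilted square.

\emph{Step 6: Few silent pairs share a square.} Fix a square and a slot $u$. Let $A$ be the number of silent sensitive pairs there if the square has at most $n_0$ transmitters, and let $A=0$ otherwise. Take two pairs $(i,u)$ and $(j,u)$ counted by $A$, and flip the last clear attempts of both links. By the claim, both now transmit in slot $u$, the square has at most $n_0+2$ transmitters, and the flipped attempts are still the last clear attempts of $i$ and $j$ before $u$. The original realization can thus be recovered from the new one and the indices $i,j$. Summing over these indices gives
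\[
\E[A(A-1)]\le\Lambda^2(n_0+2)^2 .
\]
By the Cauchy--Schwarz inequality, silent sensitive pairs in tilted squares have rate $O(\sqrt\varepsilon)$. With Step 5, good pairs have rate $O(\sqrt\varepsilon)$. For small $\varepsilon$ this contradicts the lower bound $c_1/4$ of Step 4. Hence $\gamma>1$, and the statement about $\mathsf G$ follows from Theorems~\ref{thm:main} and~\ref{thm:dense}. \hfill$\blacksquare$

\end{document}
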